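# ORDER REDUCTION AT SMALL PENALTY IN THE TEMPORAL APPROXIMATION OF AN OPTIMAL CONTROL PROBLEM FOR THE BACKWARD FRACTIONAL FEYNMAN-KAC EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For box-constrained control of the backward fractional Feynman-Kac equation, Hao and Tian proved that backward Euler convolution quadrature (BECQ) has error $O(\tau|\ln\tau|)$ when the penalty $\gamma$ is fixed. We show that this rate is not uniform in $\gamma$, and we determine the loss. Suppose that the parameter $\rho$ is not real, that zero lies strictly between the control bounds, and that the potential has Hölder exponent $s\in(0,2)$. Consider square integrable sources and targets that are $H^1$ in time and are met by the optimal state at the final time. For small $\tau$ and $\gamma$, the worst-case state error in this class has exact order
$$\tau\big(\gamma+\tau^{2/(1+\vartheta)}\big)^{-\vartheta/2},\qquad \vartheta=(1-s/2)^2 .$$
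The uniform rate is therefore $\tau^{4/5}$ for Lipschitz potentials, and its exponent tends to $1/2$ as $s\to0$. One fixed set of data attains the uniform rate up to a logarithmic factor. For the same class of targets, the state error is $O(\tau)$ uniformly in $\gamma\le1$ if $\rho$ is real, if the potential is in $W^{2,\infty}$, or if the scheme is corrected by one explicit factor.

**Keywords.** optimal control problem, backward fractional Feynman-Kac equation, convolution quadrature, singular arc, lower bound

**AMS subject classifications.** 49M25, 49K20, 35R11, 65M15

## 1. Introduction.

Let $\Omega\subset\mathbb R^d$ be a bounded convex polytope, and let $0<\alpha<1$, $a<b$ and $0\le\gamma\le1$. We study the time discretization of
$$\min_{q\in U_{ad}}\ \frac12\|u-u_d\|^2+\frac\gamma2\|q\|^2,\qquad U_{ad}=\{q:\ a\le q\le b\ \text{a.e.}\},\tag{1.1}$$
where $\|\cdot\|$ is the norm of $L^2(0,T;L^2(\Omega))$ and the state solves
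$$\partial_tu-D_t^{1-\alpha,x}\Delta u+\rho U(x)u=f+q,\qquad u|_{\partial\Omega}=0,\quad u(\cdot,0)=0.\tag{1.2}$$
Here $\rho\in\mathbb C$, the potential $U$ is real and bounded, and $D_t^{1-\alpha,x}=e^{-t\rho U}D_t^{1-\alpha}e^{t\rho U}$ is the Riemann-Liouville fractional substantial derivative. Equation (1.2) governs the Laplace or Fourier transform of the law of a path functional of a subdiffusive particle [1]. Inverting that transform calls for non-real $\rho$. The state is then complex, while the control is real.

Convolution quadrature [11] for fractional Feynman-Kac equations was analyzed in [5, 12], and control problems for subdiffusion without a potential were treated in [7, 10]. Hao and Tian considered the forward equation in [8] and problem (1.1)-(1.2) in [9]. For $U\in L^\infty$ with $\mathrm{Re}(\rho U)\ge0$ and square integrable data, they obtained the error bound $C\tau|\ln\tau|$ for BECQ. Their constant for the control is stated to be proportional to $1/\gamma$ [9, Lemma 4.6 and Theorem 4.7].

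Dependence on the penalty has been studied mainly for classical equations. Gaspoz, Kreuzer, Veeser and Wollner [6] obtained quasi-best approximation constants of size $\gamma^{-1/2}$. For the heat equation, von Daniels and Hinze [3, Theorem 28] showed that a second-order scheme keeps half of its order uniformly in $\gamma$. Their better rates, like those of [4] in the elliptic case, use structural conditions on the adjoint state. We know of no lower bound for (1.1)-(1.2) and no estimate for it that is uniform in $\gamma$.

Let $(u_\tau,q_\tau)$ be the BECQ solution of [9], viewed as a pair of step functions in time. For $\vartheta\in[0,1]$ consider the estimates
$$\|u-u_\tau\|\le C\tau\,\Gamma^{-\vartheta/2},\qquad \|q-q_\tau\|\le C\tau\,\Gamma^{-(1+\vartheta)/2},\qquad \Gamma:=\gamma+\tau^{2/(1+\vartheta)}.\tag{1.3}$$
Write $\mathcal C^s=C^{0,s}(\bar\Omega)$ for $0<s\le1$ and $\mathcal C^s=C^{1,s-1}(\bar\Omega)$ for $1<s\le2$. We prove the following.

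- **Lower bounds (Theorems 5.3 and 5.4).** Let $\rho\notin\mathbb R$, $a<0<b$, $0<s<2$ and $\vartheta=(1-s/2)^2$. For small $\tau$ and $\gamma$, both inequalities in (1.3) are reversed for suitable data with $U$ bounded in $\mathcal C^s$ and $u_d$ smooth in time. For $\gamma\le\tau^2$, a single set of data gives the lower bound for the state up to a logarithmic factor.
- **Matching upper bounds (Theorem 4.2).** If $U\in\mathcal C^s$, $u_d\in H^1(0,T;L^2(\Omega))$ and $u(T)=u_d(T)$, then (1.3) holds with this same $\vartheta$. Under the last two conditions it holds with $\vartheta=0$ for every bounded $U$, provided $\rho$ is real or the right-hand side of the scheme is multiplied by $1-\frac{1-\alpha}2\tau\rho U$.

Thus $W^{2,\infty}$, which appears in the regularity theorem of [9] but not in its error theorem, is the threshold on the Hölder scale for uniform first-order convergence when $\rho$ is not real. The condition $u(T)=u_d(T)$ is a restriction on the solution. Our worst-case examples satisfy it, so the lower bounds also hold for the class without it. For that larger class we prove only weaker upper bounds.

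The loss arises as follows. Up to a time shift, BECQ multiplies the adjoint state $z$ by $1+\frac{1-\alpha}2\tau\bar\rho U$. For real $\rho$ this preserves signs. For non-real $\rho$ it rotates $\mathrm{Im}\,z$ into $\mathrm{Re}\,z$, which matters on a singular arc, where $\mathrm{Re}\,z=0$. The part of this defect that is locally affine in $U$ can be absorbed by changing the target. The quadratic part cannot, and it couples two spatial scales.

Section 2 treats the continuous problem and Section 3 the consistency of the scheme. Section 4 proves the upper bounds, Section 5 constructs the examples, and Section 6 concludes.

## 2. The continuous optimal control problem.

Put $V=\rho U$ and $A=-\Delta$, with domain $H^2(\Omega)\cap H_0^1(\Omega)$. We give the complex space $X=L^2(0,T;L^2(\Omega))$ the real inner product $\langle v,w\rangle=\mathrm{Re}\int_0^T\!\int_\Omega v\bar w$. Constants may depend on $\alpha,\rho,T,\Omega,a,b,s$ and on bounds for the norms of $U,f,u_d$ named in the hypotheses. They never depend on $\tau$ or $\gamma$.

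### 2.1. Solution operators and optimality conditions.

Fix $M_0\ge\max\{2,\|U\|_{L^\infty}\}$ and $\lambda=1+2|\rho|M_0$. For $\mathrm{Re}\,\xi\ge\lambda$, the function $\beta=\xi+V(x)$ has positive real part and $|\xi|/2\le|\beta|\le3|\xi|/2$. Hence $\mathrm{Re}\,\beta^\alpha\ge c|\xi|^\alpha$, and $R=(\beta^\alpha+A)^{-1}$ satisfies
$$\|R\|\le C|\xi|^{-\alpha},\qquad \|AR\|\le C,\qquad \|Rv\|_{L^2}\le C\|A^{-1}v\|_{L^2}.\tag{2.1}$$
The last bound follows from $R=(I-R\beta^\alpha)A^{-1}$.

The solution of (1.2) is $u=S(f+q)$, where $S$ is the causal convolution with Laplace symbol $R\beta^{\alpha-1}$ [9, (2.14)]. We estimate such operators by Plancherel's theorem on the line $\mathrm{Re}\,\xi=\lambda$. In particular, $S$ is bounded from $X$ to $H^1(0,T;L^2(\Omega))$.

For $\nu\ge0$, let $\mathcal H^\nu$ consist of the restrictions to $(0,T)$ of functions $v$ that vanish for $t>T$ and satisfy $e^{\lambda t}v\in H^\nu(\mathbb R)$. Set $X^\nu=L^2(\Omega;\mathcal H^\nu)$. Thus $X^0=X$, and $X^1$ consists of the functions in $H^1(0,T;L^2(\Omega))$ that vanish at $T$.

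For real $y$ with $|y|\le M_0$, let $B_y^\mu=(-\partial_t+\bar\rho y)^\mu$ be the operator that multiplies $\check v(\xi)=\int e^{\bar\xi t}v(t)\,dt$ by $(\bar\xi+\bar\rho y)^\mu$. Its output at time $t$ involves only later times, so it acts on restrictions. It is bounded from $\mathcal H^{\nu+\mu}$ to $\mathcal H^\nu$ when both indices are nonnegative. It depends smoothly on $y$, with $\partial_yB_y^\mu=\mu\bar\rho B_y^{\mu-1}$.

Write $B^\mu=B^\mu_{U(x)}$. Taking adjoints of symbols gives
$$S^*r=B^{\alpha-1}w,\qquad (B^\alpha+A)w=r,\tag{2.2}$$
and (2.1) gives
$$\|w\|_{X^{\nu+\alpha}}+\|Aw\|_{X^\nu}+\|S^*r\|_{X^{\nu+1}}\le C\|r\|_{X^\nu}.\tag{2.3}$$

Since $S$ is injective and $U_{ad}$ is bounded, closed and convex, problem (1.1) has a unique solution, also for $\gamma=0$. With $r=u-u_d$, $z=S^*r$ and $p=\mathrm{Re}\,z$, it is characterized by
$$(p+\gamma q)(v-q)\ge0\quad\text{a.e., for all }v\in[a,b].\tag{2.4}$$
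For real $\rho$ this is the optimality system of [9]. For non-real $\rho$, the conjugate in $B$ and the real part in (2.4) are needed.

### 2.2. Regularity in time.

We say that the residual $r$ has *index* $\theta\in[0,1]$ if for every $\varepsilon\in(0,1]$ it can be split as
$$r=r_1+r_2,\qquad\|r_1\|_{X^1}\le C\varepsilon^{-\theta},\qquad\|r_2\|\le C\varepsilon^{1-\theta}.\tag{2.5}$$
Index $1$ always holds. If $u_d\in H^1(0,T;L^2(\Omega))$, then index $1/2$ holds, with $r_2=\big(1-\frac{T-t}{\varepsilon T}\big)_+r(T)$. If also $u(T)=u_d(T)$, then $r\in X^1$ and index $0$ holds.

Let $\tau=T/N\le1/\lambda$, $t_n=n\tau$ and $I_n=(t_{n-1},t_n]$. Let $\Pi$ denote averaging over the intervals $I_n$.

**LEMMA 2.1.** *Let $r$ have index $\theta$, and put $D(x)=\int_0^Tp\,(\Pi q-q)\,dt$. For a.e. $x$ and every $v\in U_{ad}$,*
$$\gamma\int_0^T|q-\Pi q|^2dt\le D(x),\qquad \int_0^T(p+\gamma q)(v-\Pi q)\,dt\ge-D(x).\tag{2.6}$$
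*Moreover, $\int_\Omega D\le C\tau^2(\gamma+\tau)^{-\theta}$. If $\theta=0$ and $\gamma>0$, then $\gamma\|\partial_tq\|^2\le C$.*

*Proof.* Adding (2.4) at two times gives
$$(p(t)-p(t'))(q(t')-q(t))\ge\gamma|q(t)-q(t')|^2.$$
The quantity $D(x)$ is the sum over $n$ of $\frac1{2\tau}$ times the integral of the left side over $I_n\times I_n$. This proves the first inequality in (2.6). For the second, write $v-\Pi q=(v-q)+(q-\Pi q)$ and use (2.4).

Let $d_\sigma v=v(\cdot+\sigma)-v$, and set $I(\sigma)=-\int_\Omega\int_0^{T-\sigma}d_\sigma p\,d_\sigma q$. The integrand above is nonnegative, so
$$\int_\Omega D\le\sup_{\sigma\le\tau}I(\sigma),\qquad \gamma\|d_\sigma q\|^2\le I(\sigma).$$
Split $p=p_1+p_2$ according to (2.5). In the term containing $p_1$, move the difference from $q$ to $p_1$. This leaves a second difference of $p_1$ and two integrals of $d_\sigma p_1$ over intervals of length $\sigma$, each multiplied by the bounded function $q$. That term is therefore at most $C\sigma^2\|p_1\|_{X^2}$. By (2.3),
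$$I(\sigma)\le C\sigma^2\varepsilon^{-\theta}+C\sigma\varepsilon^{1-\theta}\min\{1,(I(\sigma)/\gamma)^{1/2}\}.$$
Taking $\varepsilon=\max\{\gamma,\tau\}$ bounds $\int_\Omega D$ as claimed. If $\theta=0$, letting $\varepsilon\to0$ gives $I(\sigma)\le C\sigma^2$, and the last assertion follows. ∎

## 3. Discretization in time.

### 3.1. The semidiscrete scheme.

Define $b_j^{(\mu)}$ by $(1-\zeta)^\mu=\sum_jb_j^{(\mu)}\zeta^j$, and let
$$\bar D_\tau^{\mu,x}v^n=\tau^{-\mu}\sum_{j=1}^nb^{(\mu)}_{n-j}e^{-t_{n-j}V}v^j.$$
We identify a sequence with the step function that equals $v^n$ on $I_n$. The scheme of [9] minimizes
$$J_\tau(q_\tau)=\tfrac12\|u_\tau-u_d\|^2+\tfrac\gamma2\|q_\tau\|^2$$
over step functions $q_\tau\in U_{ad}$, subject to
$$\bar D_\tau^{1,x}u_\tau^n+\bar D_\tau^{1-\alpha,x}Au_\tau^n=(\Pi f)^n+q_\tau^n.\tag{3.1}$$
Replacing $u_d$ by $\Pi u_d$, as is done in [9], changes $J_\tau$ only by a constant.

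We have $u_\tau=S_\tau(\Pi f+q_\tau)$, where $S_\tau$ has the symbol
$$R_\tau\delta^{\alpha-1},\qquad R_\tau=(\delta^\alpha+A)^{-1},\qquad \delta=(1-e^{-\tau\beta})/\tau.$$
Put $\kappa=(1-\alpha)/2$. The *corrected scheme* is (3.1) with its right-hand side multiplied by $1-\kappa\tau V$.

### 3.2. Consistency.

Call $\xi$ on the line $\mathrm{Re}\,\xi=\lambda$ *low* if $|\mathrm{Im}\,\xi|\le\pi/\tau$, and *high* otherwise. For low $\xi$, the number $\tau\beta$ lies in a fixed rectangle on which $(1-e^{-\zeta})/\zeta$ has no zero. Hence
$$|\delta|\asymp|\xi|,\qquad\delta^\mu=\beta^\mu\big(1-\tfrac\mu2\tau\beta+O(\tau^2|\xi|^2)\big).\tag{3.2}$$
Since $\mathrm{Re}\,\delta>0$, also $\|R_\tau\|\le C|\xi|^{-\alpha}$ for low $\xi$. Since $|\delta|\le2/\tau$ everywhere,
$$|\delta^\alpha-\beta^\alpha|\le C\tau|\xi|^{1+\alpha}\quad\text{on the whole line.}\tag{3.3}$$

For a step function $e$, the function $\xi\hat e(\xi)$ has period $2\pi\mathbf i/\tau$. Let $G$ be a symbol with this period such that $\|G(\xi)\|\le C|\xi|^{-\mu}$ for low $\xi$, where $0\le\mu\le1$. Summing over periods gives
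$$\int_{\rm high}\|G\hat e\|_{L^2}^2\,|d\xi|\le C\tau^2\int_{\rm low}|\xi|^{2-2\mu}\|\hat e\|_{L^2}^2\,|d\xi|\le C\tau^{2\mu}\|e\|^2.\tag{3.4}$$

**LEMMA 3.1.** *For every $g\in X$, $\|S_\tau\Pi g-Sg\|\le C\tau\|g\|$.*

*Proof.* By duality and (2.3), $\|S(g-\Pi g)\|\le C\tau\|g\|$. So we may assume that $g$ is a step function. For low $\xi$, (3.2) gives
$$R_\tau\delta^{\alpha-1}-R\beta^{\alpha-1}=R(\beta^\alpha-\delta^\alpha)R_\tau\delta^{\alpha-1}+R(\delta^{\alpha-1}-\beta^{\alpha-1})=O(\tau).$$
For high $\xi$, use $\|R\beta^{\alpha-1}\|\le C\tau$ and (3.4) with $\mu=1$. ∎

For a step function $e$ define
$$[e]=\|S_\tau e\|+\tau\|e\|.$$
Lemma 3.1 gives $\|Se\|\le C[e]$ and $[e]\le C\|e\|$.

The next lemma isolates the leading defect of the scheme. Cancelling the first-order term in (3.2) by a time shift is the idea behind shifted Grünwald formulas; see [13].

**LEMMA 3.2.** *For $r\in X$ and a complex step function $e$,*
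$$\big|\langle r,S_\tau e\rangle-\langle(1+\kappa\tau\bar V)S^*r,e\rangle\big|\le\begin{cases}C\tau\|r\|\,\|e\|,\\ C\tau\|r\|_{X^1}[e]&\text{if }r\in X^1.\end{cases}$$
*For the corrected scheme, Lemma 3.1 remains true, and the present bounds hold with $\kappa\tau\bar V$ deleted.*

*Proof.* The first bound follows from Lemma 3.1.

For the second, let $w$ be as in (2.2) and put $Y=S_\tau e$, so that $AY=\delta^{\alpha-1}e-\delta^\alpha Y$. Let $r_\kappa,w_\kappa$ be the translates $r(\cdot+\kappa\tau)$, $w(\cdot+\kappa\tau)$, where $r$ and $w$ vanish beyond $T$. Then $\|r-r_\kappa\|\le C\tau\|r\|_{X^1}$, and
$$\langle r_\kappa,Y\rangle=\big\langle(\beta^\alpha-\delta^\alpha)^*w_\kappa,Y\big\rangle+\langle w_\kappa,\delta^{\alpha-1}e\rangle.$$
By (3.3), the first term on the right is at most $C\tau\|w\|_{X^{1+\alpha}}\|Y\|$ in modulus.

By Parseval's identity, the second term differs from $\langle(1+\kappa\tau\bar V)S^*r,e\rangle$ by
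$$\frac1{2\pi}\mathrm{Re}\int(\check w,G\hat e)_{L^2}\,|d\xi|,\qquad G=e^{-\kappa\tau\xi}\delta^{\alpha-1}-(1+\kappa\tau V)\beta^{\alpha-1}.$$
For low $\xi$, (3.2) gives $|G|\le C\tau^2|\xi|^{1+\alpha}$. On the high frequencies, the $L^2$ norm of $\check w$ is at most $C\tau^{1+\alpha}\|w\|_{X^{1+\alpha}}$. That of $G\hat e$ is at most $C\tau^{1-\alpha}\|e\|$, by (3.4) applied to $\delta^{\alpha-1}$. The integral is therefore bounded by $C\tau^2\|w\|_{X^{1+\alpha}}\|e\|$, and (2.3) finishes the proof.

For the corrected scheme, apply the estimates to $(1-\kappa\tau V)e$. ∎

## 4. Error estimates.

### 4.1. Absorbing the defect.

We approximate the defect $\mathrm{Re}(\bar Vz)$ by the real part of another adjoint state. The proof uses the fact that a remainder quadratic in the mollification error is doubly small, as in the commutator estimate of [2]. It then mollifies that remainder at a second scale.

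For $0<s\le2$ and $0<h\le1$, put $\vartheta=(1-s/2)^2$ and $\ell=h^{1-s/2}\ge h$. Then
$$\ell^{s-2}=\ell^sh^{s-2}=h^{-2\vartheta},\qquad \eta:=\ell^sh^s=h^{2-2\vartheta},\qquad \ell^2h^s=h^2.\tag{4.1}$$

**LEMMA 4.1.** *Let $\rho\notin\mathbb R$, $U\in\mathcal C^s$, $r\in X^1$ and $z=S^*r$. For every $h\in(0,1]$ there is $\tilde r\in X$ with*
$$\|\tilde r\|\le Ch^{-2\vartheta}\|r\|_{X^1},\qquad\|\mathrm{Re}(\bar Vz-S^*\tilde r)\|\le Ch^{2-2\vartheta}\|r\|_{X^1}.$$
*Consequently, every real step function $e$ satisfies*
$$|\langle\bar Vz,e\rangle|\le C\|r\|_{X^1}[e]^{1-\vartheta}\|e\|^{\vartheta}.\tag{4.2}$$

*Proof. Step 1: matching to first order in the value of the potential.* Define real-linear operators on functions of time by
$$\mathcal P_yv=\mathrm{Re}\,B_y^{\alpha-1}v,\qquad \mathcal Q_yv=\mathrm{Re}(\bar\rho yB_y^{\alpha-1}v).$$
Primes denote derivatives in $y$. Given $v\in\mathcal H^{1+\nu}$ with $\nu\ge0$, define $\zeta$ by
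$$\mathrm{Re}(\bar\rho\zeta)=\frac{\mathcal Q_y'v}{\alpha-1},\qquad-\partial_t\mathrm{Re}\,\zeta=\mathcal Q_yv-\frac{y\,\mathcal Q_y'v}{\alpha-1},\qquad\mathrm{Re}\,\zeta(T)=0.$$
Since $\mathrm{Im}\,\rho\ne0$, these equations determine $\zeta\in\mathcal H^{2-\alpha+\nu}$.

Put $\mathcal M_yv=B_y^{2-\alpha}\zeta$. Then $\mathcal M_y:\mathcal H^{1+\nu}\to\mathcal H^\nu$ is smooth in $y$, and
$$\mathcal P_y\mathcal M_yv=\mathrm{Re}\,B_y\zeta=\mathcal Q_yv,\qquad\mathcal P_y'\mathcal M_yv=(\alpha-1)\mathrm{Re}(\bar\rho\zeta)=\mathcal Q_y'v.$$
Taylor's formula now gives
$$\mathcal Q_y-\mathcal P_y\mathcal M_{y_1}=(y-y_1)^2\mathcal K(y,y_1).\tag{4.3}$$
Here $\mathcal K:\mathcal H^{1+\nu}\to\mathcal H^{1-\alpha+\nu}$ is smooth in $(y,y_1)$, and its outputs are real functions.

*Step 2: two mollifications.* Extend $U$ to $\mathbb R^d$ with comparable Hölder norm, enlarging $M_0$ if necessary. Let $U_\epsilon$ be its convolution with an even mollifier at scale $\epsilon$. Then
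$$\|U-U_\epsilon\|_{L^\infty}\le C\epsilon^s,\qquad \|U_\epsilon\|_{W^{2,\infty}}\le C\epsilon^{s-2}.$$
With $w$ as in (2.2), set
$$\tilde w=\mathcal T(x)w,\qquad \mathcal T=\mathcal M_{U_\ell}+(U_h-U_\ell)^2B_{U_h}^{1-\alpha}\mathcal K(U_h,U_\ell),\qquad\tilde r=(B^\alpha+A)\tilde w.$$
The operators $\mathcal T(x):\mathcal H^{1+\alpha}\to\mathcal H^\alpha$ are uniformly bounded, so $\|B^\alpha\tilde w\|\le C\|r\|_{X^1}$.

The difference $U_h-U_\ell$ is $O(\ell^s)$ in $L^\infty$ and $O(h^{s-2})$ in $W^{2,\infty}$. We use the chain rule and the inequality $\|\nabla g\|_{L^\infty}^2\le C\|g\|_{L^\infty}\|\nabla^2g\|_{L^\infty}$ on $\mathbb R^d$. They give
$$\|\mathcal T\|_{W^{2,\infty}(\Omega;\,\mathcal L(\mathcal H^1,\mathcal H^0))}\le C(\ell^{s-2}+\ell^sh^{s-2})\le Ch^{-2\vartheta}.$$
By (2.3) and the convexity of $\Omega$, $w$ is bounded in $(H^2\cap H^1_0)(\Omega;\mathcal H^1)$ by $C\|r\|_{X^1}$. Hence $\|A\tilde w\|\le Ch^{-2\vartheta}\|r\|_{X^1}$, which proves the bound on $\tilde r$.

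*Step 3: the remainder.* Put $F(y)=(y-U_\ell)^2\mathcal K(y,U_\ell)$. The operator $\mathcal P_yB_y^{1-\alpha}$ is the identity on real functions. Therefore (4.3) gives
$$\mathrm{Re}(\bar Vz-S^*\tilde r)=\mathcal Q_Uw-\mathcal P_U\tilde w=\big(F(U)-F(U_h)\big)w+(\mathcal P_{U_h}-\mathcal P_U)B_{U_h}^{1-\alpha}F(U_h)w.$$
Between $U_h$ and $U$, both $F$ and $F'$ are $O(\ell^s)$, and $|U-U_h|\le Ch^s$. So the norm of the right side is at most $C\ell^sh^s\|r\|_{X^1}$, as required.

Finally, for a real step function $e$,
$$|\langle\bar Vz,e\rangle|\le\|\tilde r\|\,\|Se\|+Ch^{2-2\vartheta}\|r\|_{X^1}\|e\|.$$
Taking $h^2=c[e]/\|e\|\le1$ proves (4.2). ∎

### 4.2. Upper bounds.

**THEOREM 4.2.** *Let $U\in L^\infty(\Omega)$, $f,u_d\in X$, $0\le\gamma\le1$ and $\tau\le1/\lambda$. The estimates (1.3) hold in each of the following cases.*

*(a) With $\vartheta=1$, under no further assumption.*

*(b) With $\vartheta=1/2$, if $u_d\in H^1(0,T;L^2(\Omega))$ and either $\rho$ is real or the corrected scheme is used.*

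*(c) With $\vartheta=0$, if in addition to (b) we have $u(T)=u_d(T)$.*

*(d) With $\vartheta=(1-s/2)^2$, if $\rho\notin\mathbb R$, $U\in\mathcal C^s$ with $0<s\le2$, $u_d\in H^1(0,T;L^2(\Omega))$ and $u(T)=u_d(T)$.*

*Proof.* Put $e=q_\tau-\Pi q$, and define the linear functional
$$\mathcal N(v)=-\langle r,S_\tau v\rangle-\gamma\langle q,v\rangle.$$
For the corrected scheme, $S_\tau$ stands for its solution operator. As in the usual energy argument (compare [3, Lemma 27]), we test the discrete variational inequality with $\Pi q$. Lemma 3.1 then gives
$$\|S_\tau e\|^2+\gamma\|e\|^2\le\mathcal N(e)+C\tau\|S_\tau e\|.\tag{4.4}$$

We claim that in all four cases
$$\mathcal N(e)\le C\tau[e]^{1-\vartheta}\|e\|^\vartheta+C\tau\gamma\|e\|+C\int_\Omega D.\tag{4.5}$$
In case (a), this follows from Lemma 3.1 and (2.6).

In cases (b) and (c), the residual has index $\vartheta$. Apply the two bounds of Lemma 3.2 to the two parts in (2.5). For real $\rho$ we obtain
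$$\mathcal N(e)\le-\langle(1+\kappa\tau V)(p+\gamma q),e\rangle+C\tau\gamma\|e\|+C\tau\big(\varepsilon^{-\vartheta}[e]+\varepsilon^{1-\vartheta}\|e\|\big).$$
The factor $1+\kappa\tau V$ is positive, bounded and independent of $t$. So (2.6) bounds the first term by $C\int_\Omega D$. For the corrected scheme this factor is absent. The choice $\varepsilon=c[e]/\|e\|$ gives (4.5).

In case (d), Lemma 3.2, (4.2) and Lemma 2.1 with $\theta=0$ give the stronger bound
$$\mathcal N(e)\le C\tau[e]^{1-\vartheta}\|e\|^\vartheta+C\tau^2.\tag{4.6}$$

Since $\Gamma\le\gamma+\tau$, Lemma 2.1 gives $\int_\Omega D\le C\tau^2\Gamma^{-\vartheta}$ in every case. Let $E^2=[e]^2+\gamma\|e\|^2$. Then $\|e\|\le\min\{C,E/\sqrt\gamma\}$, and (4.4)-(4.5) yield
$$E^2\le C\tau E^{1-\vartheta}\min\{1,E/\sqrt\gamma\}^\vartheta+C\tau E+C\tau^2\Gamma^{-\vartheta}.$$
Treating $\gamma\le\tau^{2/(1+\vartheta)}$ and $\gamma>\tau^{2/(1+\vartheta)}$ separately, we conclude that
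$$[e]\le E\le C\tau\Gamma^{-\vartheta/2},\qquad\|e\|\le C\tau\Gamma^{-(1+\vartheta)/2}.\tag{4.7}$$
Finally, $\|u-u_\tau\|\le[e]+C\tau$, and (2.6) gives $\|q-\Pi q\|^2\le\min\{C,\gamma^{-1}\int_\Omega D\}$. This proves (1.3). ∎

## 5. Examples and lower bounds.

In this section we use the uncorrected scheme and assume
$$\rho\notin\mathbb R,\qquad a<0<b,\qquad0<s<2,\qquad\vartheta=(1-s/2)^2.\tag{5.1}$$
The potentials take values in $[1/2,3/2]$. Hence the hypothesis $\mathrm{Re}(\rho U)\ge0$ of [9] holds whenever $\mathrm{Re}\,\rho\ge0$.

Fix a cube $\omega\Subset\Omega$ and a real function $\phi\in C_c^\infty(\Omega)$ equal to $1$ on $\omega$. Fix an integer $K$ with $Ks(1-s/2)\ge2$. With $\ell$ and $\eta$ as in (4.1), we then have $\ell^{sK}\le h^2$. The basic profile is
$$m_h(x)=\ell^s\cos(x_1/\ell)+h^s\cos(x_1/h).$$
It satisfies
$$\|m_h\|_{\mathcal C^s}\le C,\qquad \|m_h\|_{L^\infty}\le2\ell^s,\qquad\|m_h\|_{L^\infty}^K\|m_h\|_{W^{2,\infty}}\le Ch^s.\tag{5.2}$$

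### 5.1. A singular arc.

Let $p_K(y)=\sum_{k=0}^K\binom{\alpha-1}ky^k$.

**LEMMA 5.1.** *Let $U=1+m$ with $|m|\le1/2$. Suppose that $m$ is a finite or countable sum of disjointly supported functions $m_j\in W^{2,\infty}(\mathbb R^d)$ with $\sum_j\|m_j\|_{L^\infty}^K\|m_j\|_{W^{2,\infty}}\le C$. Then for each $\gamma\in[0,1]$ there are data $f,u_d$ with the following properties.*

*(1) The source satisfies $|f|\le b-a$. The target vanishes near $t=T$, and $\|u_d\|_{X^\nu}\le C_\nu$ for every $\nu$.*

*(2) The optimal state is $u=0$, and the optimal control is $q=-f$.*

*(3) For $t<T/2$, we have $q=0$ and $z=\mathbf i\,\phi\,p_K(m)$.*

*Proof.* Let $\chi_0(t)$ be smooth, equal to $1$ for $t\le T/2$, and zero near $T$. Put $W=\mathbf i\bar\rho^{-K}B_1^{K+1-\alpha}\chi_0$. The Taylor polynomial of degree $K$ of $y\mapsto B_{1+y}^{\alpha-1}W$ is
$$Z(y)=\mathbf i\sum_{k=0}^K\binom{\alpha-1}k\bar\rho^{\,k-K}y^kB_1^{K-k}\chi_0.$$
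The operators $B_1^{K-k}$ are differential operators, so $Z(y)=\mathbf ip_K(y)$ for $t<T/2$. By Taylor's formula,
$$B_{1+y}^{1-\alpha}Z(y)=W+y^{K+1}\Psi(y),$$
where $\Psi$ is smooth on $[-\frac12,\frac12]$ with values in every $\mathcal H^\nu$.

Set $w=\phi\,(W+m^{K+1}\Psi(m))$. The chain rule and the gradient inequality used in Lemma 4.1 give
$$\|m_j^{K+1}\Psi(m_j)\|_{W^{2,\infty}(\Omega;\mathcal H^\nu)}\le C_\nu\|m_j\|_{L^\infty}^K\|m_j\|_{W^{2,\infty}}.$$
Hence $r=(B^\alpha+A)w$ is bounded in every $X^\nu$. It vanishes near $T$, and (2.2) gives $z=S^*r=\phi Z(m)$.

For $\gamma>0$, let $q=\min\{b,\max\{a,-\mathrm{Re}\,z/\gamma\}\}$. For $\gamma=0$, let $q$ be the pointwise limit of this expression. Put $f=-q$ and $u_d=-r$. Then the state is $0$ and (2.4) holds, so $q$ is optimal. ∎

### 5.2. A control that the state barely sees.

**LEMMA 5.2.** *In the setting of Lemma 5.1, let $\chi\in C_c^\infty(\omega)$ satisfy $0\le\chi\le1$, and suppose that $m=m_h$ on its support. Put $\Xi=\|\chi\|_{W^{2,\infty}}$. If $h$ is small, there is a real function $e_*$, supported in $0<t<T/4$, such that $|e_*|\le C$ and*
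$$\|Se_*\|\le C\Xi h^2,\qquad|\langle\bar Vz,e_*\rangle|\ge c\,\eta\int_\Omega\chi-C\Xi h^2.$$

*Proof. Step 1: spatial profiles.* Choose real polynomials $\pi_0,\pi_1$ such that
$$\frac1{2\pi}\int_0^{2\pi}\pi_i(\cos\sigma)\cos^k\sigma\,d\sigma=\mathbf 1_{i=k},\qquad0\le k\le K+1.$$
They exist because the Gram matrix of the powers of $\cos\sigma$ is invertible. With $c_\epsilon=\cos(x_1/\epsilon)$, define
$$\psi_0=\eta\,\pi_0(c_\ell)\pi_0(c_h),\qquad\psi_1=\ell^s\pi_0(c_\ell)\pi_1(c_h),\qquad\psi_2=\tfrac12\pi_1(c_\ell)\pi_1(c_h).$$
We claim that for $j\le2$ and $k\le K+1$,
$$\big\|A^{-1}\big(\chi\,(m_h^k\psi_j-\eta\mathbf 1_{j=k})\big)\big\|_{L^2}\le C\Xi h^2.\tag{5.3}$$

Expand $m_h^k\psi_j$ in the functions $e^{\mathbf i(n_1/\ell+n_2/h)x_1}$, treating the two phases as independent variables. The number of terms and their coefficients are bounded. Averaging $m_h^k\pi_1(c_h)$ over the fast phase gives $kh^s(\ell^sc_\ell)^{k-1}$. It follows that every coefficient with $n_2=0$ is $O(h^s)$, and that the coefficient with $n_1=n_2=0$ is $\eta\mathbf 1_{j=k}$.

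Two integrations by parts against a function in the domain of $A$ give
$$\|A^{-1}(\chi e^{\mathbf i\sigma x_1})\|_{L^2}\le C\Xi\sigma^{-2}.$$
Terms with $n_2\ne0$ have frequency at least $1/(2h)$, because $h/\ell\to0$. They contribute $O(\Xi h^2)$. Terms with $n_2=0$ and $n_1\ne0$ contribute $O(\Xi h^s\ell^2)$, which is $O(\Xi h^2)$ by (4.1). This proves (5.3).

*Step 2: time profiles.* Fix a real $g\in C_c^\infty(0,T/4)$ with integral $1$, and put
$$g_0=|\rho|^2g,\qquad g_1=-2(\mathrm{Re}\,\rho)g'-2|\rho|^2g,\qquad g_2=g''+2(\mathrm{Re}\,\rho)g'+|\rho|^2g.$$
These real functions satisfy
$$(\partial_t+\rho)^2g_0+\rho(\partial_t+\rho)g_1+\rho^2g_2=\big(|\rho|^2-2\rho\,\mathrm{Re}\,\rho+\rho^2\big)g''=0.\tag{5.4}$$
Define
$$e_*=\chi(x)\sum_{j=0}^2\binom{\alpha-1}j^{-1}g_j(t)\psi_j(x).$$

*Step 3: the state is small.* Let $\beta_0=\xi+\rho$. On the support of $\chi$, uniformly in $\xi$,
$$\beta^{\alpha-1}=\sum_{k=0}^K\binom{\alpha-1}k\rho^k\beta_0^{\alpha-1-k}m_h^k+O(h^2),$$
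because $|m_h|^{K+1}\le Ch^2$. In $\beta^{\alpha-1}\hat e_*$, replace each $m_h^k\psi_j$ by $\eta\mathbf 1_{j=k}$. The result is
$$\eta\chi\,\beta_0^{\alpha-3}\big(\beta_0^2\hat g_0+\rho\beta_0\hat g_1+\rho^2\hat g_2\big),$$
which vanishes by (5.4). Hence (5.3) and the last bound in (2.1) give
$$\|R\beta^{\alpha-1}\hat e_*\|_{L^2}\le C\Xi h^2\sum_j|\hat g_j|.$$
Plancherel's theorem yields $\|Se_*\|\le C\Xi h^2$.

*Step 4: the defect is not small.* On the support of $e_*$,
$$\mathrm{Re}(\bar Vz)=(\mathrm{Im}\,\rho)(1+m_h)p_K(m_h).$$
The polynomial $(1+y)p_K(y)$ has degree $K+1$, and its coefficient of $y^j$ is $\binom\alpha j$ for $j\le2$. Pairing the function in (5.3) with $A\phi$ shows that
$$\int_\Omega\chi m_h^k\psi_j=\eta\mathbf 1_{j=k}\int_\Omega\chi+O(\Xi h^2).$$
The integrals of $g_0,g_1,g_2$ are $|\rho|^2,-2|\rho|^2,|\rho|^2$, and $\binom\alpha j/\binom{\alpha-1}j=\alpha/(\alpha-j)$. Also
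$$1-\frac{2\alpha}{\alpha-1}+\frac\alpha{\alpha-2}=\frac2{(1-\alpha)(2-\alpha)}.$$
Therefore
$$\langle\bar Vz,e_*\rangle=\frac{2|\rho|^2\,\mathrm{Im}\,\rho}{(1-\alpha)(2-\alpha)}\,\eta\int_\Omega\chi+O(\Xi h^2).\qquad∎$$

### 5.3. The lower bounds.

**THEOREM 5.3.** *Assume (5.1). There are $M,c,\tau_0,\gamma_0>0$ with the following property. For every $\tau=T/N\le\tau_0$ and $0\le\gamma\le\gamma_0$ there are data, depending on $\tau$ and $\gamma$, such that*
$$\|U\|_{\mathcal C^s}+\|f\|_{L^\infty}+\|u_d\|_{H^1(0,T;L^2(\Omega))}\le M,\qquad u(T)=u_d(T),$$
*and*
$$\|u-u_\tau\|\ge c\,\tau\,\Gamma^{-\vartheta/2},\qquad\|q-q_\tau\|\ge c\,\tau\,\Gamma^{-(1+\vartheta)/2}.$$
*The targets are smooth in time, with uniformly bounded derivatives of each order.*

*Proof.* Take $h=\Gamma^{1/4}$. This is small when $\tau_0$ and $\gamma_0$ are small, and $\tau\le h^{2+2\vartheta}\le h^2$. Let $U=1+m_h$. By (5.2), Lemma 5.1 supplies data with the required bounds.

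Apply Lemma 5.2 with a fixed nonzero $\chi$, and put $v=\Pi e_*$. For $\tau\le T/4$, this function is supported in $t\le T/2$. There $q=0$, $\mathrm{Re}\,z=0$, and $z$ does not depend on $t$. Lemma 3.1 gives $[v]\le Ch^2$, and Lemma 3.2 gives
$$\mathcal N(v)=-\kappa\tau\langle\bar Vz,e_*\rangle+O(\tau h^2).$$
The ratio $\eta/h^2=h^{-2\vartheta}$ is large. After changing the sign of $v$ if necessary, we thus have $\mathcal N(v)\ge c\tau\eta$.

Since $f+q=0$ and $u_d=-r$, every step function $v'$ satisfies
$$J_\tau(\Pi q)-J_\tau(\Pi q+v')=\mathcal N(v')-\tfrac12\|S_\tau v'\|^2-\tfrac\gamma2\|v'\|^2.\tag{5.5}$$
Let $\sigma=c_1\tau\eta/h^4$, so that $\sigma\le c_1$. For small $c_1$, the control $\Pi q+\sigma v$ is admissible, because $a<0<b$. Now $e=q_\tau-\Pi q$ maximizes (5.5) among admissible increments, and $\gamma\le h^4$. Reducing $c_1$ if necessary, we get
$$\mathcal N(e)\ge c\sigma\tau\eta-C\sigma^2h^4\ge c\,\tau^2\eta^2h^{-4}=c\,\tau^2\Gamma^{-\vartheta}.$$
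For small $\Gamma$, comparison with (4.6) gives
$$[e]^{1-\vartheta}\|e\|^\vartheta\ge c\,\tau\Gamma^{-\vartheta}=c\,\big(\tau\Gamma^{-\vartheta/2}\big)^{1-\vartheta}\big(\tau\Gamma^{-(1+\vartheta)/2}\big)^\vartheta.$$
The two factors on the right are the upper bounds in (4.7). Since $0<\vartheta<1$, both of those bounds are attained up to constants. To finish, note that
$$\|u-u_\tau\|=\|S_\tau e\|\ge[e]-C\tau,\qquad\|q-q_\tau\|\ge\|\Pi q-q_\tau\|=\|e\|.\qquad∎$$

The errors in [9] are measured at the grid points. In these examples $u=0$, so the two state errors coincide. By the last assertion of Lemma 2.1, using grid values of $q$ changes the control error by at most $C\tau\gamma^{-1/2}$. This is negligible when $\tau^{2/(1+\vartheta)}\le\gamma\le\gamma_0$ and $\gamma_0$ is small.

Letting $s$ be small, we obtain two conclusions for non-real $\rho$ and $a<0<b$, with constants depending on the data only through their norms. No power smaller than one can replace $1/\gamma$ in [9, Lemma 4.6]. No state estimate of order greater than $1/2$ holds uniformly in $\gamma$ for bounded potentials. Both statements remain true for targets that are smooth in time. For real $\rho$ and such targets, Theorem 4.2(b) gives the uniform order $2/3$ at least.

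The loss also occurs for data that do not depend on the discretization.

**THEOREM 5.4.** *Assume (5.1). There are a potential $U\in\mathcal C^s$, a bounded source $f$ and a target $u_d\in C^\infty([0,T];L^2(\Omega))$ such that, for all small $\tau=T/N$ and all $0\le\gamma\le\tau^2$,*
$$c\,\tau^{1/(1+\vartheta)}|\ln\tau|^{-(4d+8)/(1-\vartheta)}\le\|u-u_\tau\|\le C\tau^{1/(1+\vartheta)}.$$

*Proof.* Choose disjoint cubes $\omega_j\subset\omega$ of side $cj^{-2}$. Let $\varphi_j\in C_c^\infty(\omega_j)$ be rescaled copies of one cutoff, with values in $[0,1]$ and equal to $1$ on the concentric half cube. Put $h_j=2^{-j}$ and
$$U=1+\sum_{j\ge j_0}\varphi_jm_{h_j},$$
with $j_0$ large. The cutoffs vary on a scale much larger than $h_j^{1-s/2}$, so each summand satisfies (5.2). The supports are disjoint, so a difference at two points involves at most two summands. Hence $U\in\mathcal C^s$. Since $\sum_jh_j^s<\infty$, Lemma 5.1 applies, and we take its data for $\gamma=0$.

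First let $\gamma=0$. The upper bound is Theorem 4.2(d). For the lower bound, choose $j$ with $h_j\le\Gamma^{1/4}<2h_j$, so that $j\asymp|\ln\tau|$. Apply Lemma 5.2 with $h=h_j$ and a cutoff $\chi$ in the half cube satisfying $\int\chi\ge cj^{-2d}$ and $\Xi\le Cj^4$. The proof of Theorem 5.3 now gives
$$\mathcal N(v)\ge cj^{-2d}\tau\eta,\qquad [v]\le Cj^4h^2.$$
With $\sigma=c_1j^{-2d-8}\tau\eta/h^4$ in (5.5), we obtain $\mathcal N(e)\ge cj^{-4d-8}\tau^2\Gamma^{-\vartheta}$. By (4.6) and $\|e\|\le C$,
$$[e]^{1-\vartheta}\ge cj^{-4d-8}\tau^{(1-\vartheta)/(1+\vartheta)}.$$
The lower bound follows from $\|u-u_\tau\|\ge[e]-C\tau$.

Now keep the data fixed and let $0<\gamma\le\tau^2$. Adding the variational inequalities for the penalties $0$ and $\gamma$ gives
$$\|u^\gamma-u^0\|^2\le\gamma\langle q^\gamma,q^0-q^\gamma\rangle\le C\tau^2.$$
The same bound holds for the discrete states. The error therefore changes by $O(\tau)$, which affects neither estimate. ∎

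## 6. Conclusion.

Under (5.1), and for $H^1$ targets met at the final time, Theorems 4.2 and 5.3 determine the worst-case state and control errors of BECQ jointly in small $\tau$ and $\gamma$. The order of the state error that is uniform in $\gamma$ is
$$\frac{4}{4+(2-s)^2}.$$
The loss is a property of the scheme, since the factor $1-\frac{1-\alpha}2\tau\rho U$ restores uniform first order in the same class.

Two questions remain open. We have not determined the exact uniform order when $u(T)\ne u_d(T)$. The sources in our examples are bounded and vanish on $(0,T/2)$, but we have not shown that they can be chosen smooth.

## REFERENCES

[1] S. Carmi, L. Turgeman, and E. Barkai. On distributions of functionals of anomalous diffusion paths. *J. Stat. Phys.*, 141(6):1071–1092, 2010.

[2] P. Constantin, W. E, and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.*, 165(1):207–209, 1994.

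[3] N. von Daniels and M. Hinze. Variational discretization of a control-constrained parabolic bang-bang optimal control problem. arXiv:1707.01454.

[4] K. Deckelnick and M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.*, 51(2):931–939, 2012.

[5] W. H. Deng, B. Li, Z. Qian, and H. Wang. Time discretization of a tempered fractional Feynman-Kac equation with measure data. *SIAM J. Numer. Anal.*, 56(6):3249–3275, 2018.

[6] F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner. Quasi-best approximation in optimization with PDE constraints. arXiv:1904.07049.

[7] M. Gunzburger and J. Wang. Error analysis of fully discrete finite element approximations to an optimal control problem governed by a time-fractional PDE. *SIAM J. Control Optim.*, 57(1):241–263, 2019.

[8] L. Hao and W. Y. Tian. Numerical discretization and error analysis for an optimal control problem governed by forward fractional Feynman-Kac equation. *J. Sci. Comput.*, 105(3):Paper No. 71, 2025.

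[9] L. Hao and W. Y. Tian. Analysis of an optimal control problem of the backward fractional Feynman-Kac equation with temporal approximation. Preprint.

[10] B. Jin, B. Li, and Z. Zhou. Pointwise-in-time error estimates for an optimal control problem with subdiffusion constraint. *IMA J. Numer. Anal.*, 40(1):377–404, 2020.

[11] C. Lubich. Discretized fractional calculus. *SIAM J. Math. Anal.*, 17(3):704–719, 1986.

[12] J. Sun, D. Nie, and W. Deng. Error estimates for backward fractional Feynman-Kac equation with non-smooth initial data. *J. Sci. Comput.*, 84(1):Paper No. 6, 2020.

[13] W. Y. Tian, H. Zhou, and W. H. Deng. A class of second order difference approximations for solving space fractional diffusion equations. *Math. Comp.*, 84(294):1703–1727, 2015.
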